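# PASTE: Learning Probabilistic Strategic Parameters When Users Remember – A Square-Root Law for Many Arms and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system can draw its strategic parameter afresh from a fixed distribution at every visit. Ding et al. learn this distribution under a model in which the business metrics are linear in it. That model fails when users remember earlier visits. We study the same problem for users with hidden state. There are $K$ candidate parameters, each user makes $H$ visits, and the user population has $M$ bits of memory, defined as the logarithm of a matrix rank. We prove that, for large $H$, $K\ge H^2$ and $2\log_2(H+1)\le M\le H$, the minimax number of users needed to learn the best distribution to constant accuracy is

$$K^{\Theta(\sqrt{HM})}.$$

The upper bound comes from one non-adaptive experiment that evaluates all distributions at once. It needs no observability, mixing or concavity assumption. The lower bound holds against every adaptive learner. If the distribution may depend on one of $Z\le K$ observed contexts, the exponent becomes $\min\{H,\sqrt{ZHM}\}$. With many actions, this determines up to a constant in the exponent the cost of learning the best stationary memoryless policy in a general partially observable Markov decision process (POMDP).

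## 1 Introduction

Consider a recommender whose ranking formula contains a strategic parameter, such as a vector of fusion weights. There are $K$ candidate values, which we call arms. Ding et al. [1] proposed drawing an arm from a distribution $p$ at every visit, and reported gains over the best single arm on a large platform. Their algorithm, PASTO, models the metrics of $p$ as the $p$-weighted average of the metrics of the single arms.

The metrics of interest, such as daily engagement time, belong to a user's whole sequence of visits. A user served by $p$ meets many arms, and the response to one can depend on those that came before. After $H$ visits the metrics are polynomials of degree up to $H$ in $p$, and tests of single arms may say nothing about them. So how many users does it take to learn the best probabilistic parameter?

Testing every sequence of arms costs about $K^H$ users. Limiting the user's memory does not obviously help. A user who is satisfied by only one secret sequence needs almost no memory, and finding that sequence costs order $K^H$. When the numbers of arms and hidden states are both at least $H$, the general upper bounds known to us all have an exponent of order at least $H$.

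We show that for probabilistic parameters the right exponent is the geometric mean of the number of visits and the number of bits of memory. With polynomially many hidden states it is $O(\sqrt{H\log H})$.

Two difficulties arise. First, the best distribution may show a user nearly $H$ different arms, and there are too many such sequences to test. We test only schedules with few distinct arms and extrapolate from them with signed weights. Second, the extrapolation must be stable for arbitrary hidden dynamics. We obtain stability by bounding a random polynomial on a complex disc.

Let $Z$ be the number of contexts on which $p$ may depend, with $Z=1$ in [1], and put
$$\kappa=\min\{H,\sqrt{ZHM}\}.$$
For independent users and a known memory bound $M\ge1$, our contributions are as follows.

- We give a non-adaptive experiment, PASTE, that estimates the metrics of every $p$ to constant accuracy from $(2ZKH)^{O(\kappa)}$ users (Theorem 1).
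- We show that every learner needs $K^{\Omega(\kappa)}$ users when $H$ is large, $K\ge H^2$ and $M\ge2\log_2(H+1)$, even for a single metric (Theorem 2). The bounds match when also $K\ge Z$ (Corollary 3).
- PASTE tests schedules that depend on the visit number. For $Z=1$ and $M\le H$, we show that $(2KH)^{O(H^{2/3}M^{1/3})}$ users suffice even if only fixed distributions can be tested (Theorem 4). We do not know whether this last exponent is tight.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 describes the experiment, and Section 5 states the guarantees. The proofs are in the appendices.

## 2 Related Work

The linear model of [1] is a bandit problem with concave rewards and is learnable with polynomially many samples [2]. Carryover between treatments is studied in switchback experiments [3, 4], where the usual goal is to compare two treatments.

A probabilistic parameter is a stationary memoryless policy in a POMDP, and for $Z=1$ it is called a stochastic blind controller. Randomizing such policies can increase their value [5]. Optimizing them is NP-hard even in a known discounted model [6]. Polynomial sample bounds for POMDPs, such as [7, 8], assume that observations are informative about the hidden state. We make no such assumption.

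Without it, importance sampling costs order $K^H$ [9], and combination locks show that this is necessary for general policy classes [10]. See [12] for a study of which classes avoid this cost. The closest learning result is that of Dann, Mansour, Mohri, Sekhari and Sridharan [11]. For time-homogeneous transitions of rank $r$ and a finite policy class $\mathcal P$, they obtain $\tilde O((H/r)^{4r}K^{3r}\log|\mathcal P|/\varepsilon^2)$ episodes by extrapolating in time. Their bound allows arbitrarily many contexts and is better than ours for small $r$. Its exponent is linear in $r$, whereas ours is at most $\sqrt{ZH\log_2 r}$.

Several ideas come from space-bounded computation. Raz and Zhan [13] proved a quadratic time–memory tradeoff for zero-error coupon collecting, and Dinur [14] proved bounded-error tradeoffs in their model. The scale $\sqrt{HM}$ already appears in that tradeoff. Our hard instance combines the natural memory-bounded coupon collector with a combination lock. Reusing one random sample in many parts of a bounded-memory computation is a standard idea in derandomization [15]. Signed error correction underlies weighted pseudorandom generators [16, 17]. Those works save random bits, while we need to save distinct arms, for every distribution $p$ at once. We also use barycentric spanners [18] and the Hoeffding decomposition [19].

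## 3 Why Memory Changes the Probabilistic Solution

### 3.1 Optimization View of the Problem

A user makes $H$ visits. At visit $h$ the platform observes a context $z_h\in[Z]$ and plays an arm $a_h\in[K]$, where $K\ge2$. After the last visit it observes a vector of metrics $Y\in[0,1]^d$. The law of each context, and the law of $Y$, may depend on all earlier contexts and arms. These laws are unknown. Users are independent and follow the same laws.

A *rule* is a map $\pi:[Z]\to[K]$, and $\Pi$ is the set of all rules. For $Z=1$ a rule is just an arm. Let $R(\pi_1,\dots,\pi_H)$ be the mean of $Y$ when rule $\pi_h$ is used at visit $h$. We extend every function of rules multilinearly to complex measures on $\Pi$:
$$R(\nu_1,\dots,\nu_H)=\sum_{\pi_1,\dots,\pi_H}R(\pi_1,\dots,\pi_H)\prod_h\nu_h(\pi_h).$$

A *probabilistic parameter* $p$ draws $a_h\sim p(\cdot\mid z_h)$ afresh at every visit. We identify it with the law $p(\pi)=\prod_z p(\pi(z)\mid z)$ on $\Pi$. Given a utility $f$, the goal is
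$$\max_p f(\mu(p)),\qquad \mu(p)=R(p,\dots,p).\tag{1}$$

### 3.2 Memory of the User Population

Fix a metric and a cut $1\le h<H$. Arrange the values of that coordinate of $R$ in a matrix, with rows indexed by $(\pi_1,\dots,\pi_h)$ and columns by $(\pi_{h+1},\dots,\pi_H)$. The population has *at most $M$ bits of memory* if all these matrices have rank at most $2^M$. This way of measuring state is in the spirit of predictive state representations [20].

For example, suppose a user is a POMDP with $S$ hidden states and possibly time-dependent transitions. Suppose each metric is a sum of per-visit rewards and a terminal reward. For a prefix $u$ and a suffix $v$,
$$R(uv)=\mathbb E[\text{reward collected during }u]+\sum_{s=1}^S\Pr(\text{state }s\text{ after }u)\,V_s(v),$$
where $V_s(v)$ is the expected remaining reward. So the rank is at most $S+1$. A population made of $n$ hidden user types needs at most $\log_2 n$ more bits than its most complex type.

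### 3.3 Single Arms Do Not Predict the Probabilistic Solution

For $Z=1$, the linear model is exact if $R$ is a sum of one term per visit. It is also exact if the arm is drawn once per user. Otherwise it can be far off.

**An Illustrating Example.** Let $Z=d=1$ and $K=H^2$. The user values variety: $R(w)$ is the number of distinct arms in $w$, divided by $H$. Writing $|u|$ for the number of distinct arms in $u$,
$$H\,R(uv)=|u|+|v|-\sum_a\mathbf 1[a\in u]\,\mathbf 1[a\in v].$$
The rank is at most $K+2$, so $M=O(\log H)$.

Every single arm has value $1/H$, and the linear model predicts $1/H$ for every $p$. Under the uniform distribution, the expected number of pairs of visits with the same arm is at most $1/2$. Its true value is therefore at least $1-1/(2H)$.

At constant accuracy, each schedule that PASTE tests here has $O(\sqrt{H\log H})$ distinct arms, and hence value $o(1)$. No average of these values is close to $1$. This is why the estimator uses signed weights.

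## 4 How to Learn the Probabilistic Parameter

A *bucket* is a group of users served by the same, possibly randomized, schedule. We record only the average of $Y$ in each bucket. In this section we assume $ZM\le H$. The remaining case is simpler and is treated in Appendix C.

### 4.1 A Small Pool Can Be Reused

Cut the visits into $m$ consecutive blocks of length $b$, the last possibly shorter, where
$$b=\lceil\sqrt{HM/Z}\rceil,\qquad m=\lceil H/b\rceil .$$
A *pool* is an array $x=(x_{i,e})\in\Pi^{b\times12}$. If $h$ is the $i$-th visit of its block, set
$$q_h=\frac1{12}\sum_{e=1}^{12}\delta_{x_{i,e}}.$$
Every block uses the same pool.

For a target $p$, consider the polynomial
$$g(u)=R\big(q_1+u(p-q_1),\dots,q_H+u(p-q_H)\big)=\sum_l g_lu^l .\tag{2}$$
Then $g(1)=\mu(p)$. Suppose the entries of the pool are drawn independently from $p$. We will show that, with probability at least $3/4$, a given coordinate of $g$ is at most $2^{m(2M+3)}$ in modulus on the complex disc $|u|\le2$. The visits within a block together contribute only a constant factor to this bound, and each block boundary contributes $2^{2M}$. Hence $g(1)$ is within $\varepsilon/2$ of
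$$Q_x(p)=\sum_{l\le k}g_l,\qquad k=\big\lceil m(2M+3)+\log_2(2/\varepsilon)\big\rceil .$$

### 4.2 Signed Weights Correct the Pool

The coefficient $g_l$ involves schedules that leave the pool at only $l$ visits. Let $e_{z,a}$ be the rule that plays $a$ in context $z$ and arm $1$ in every other context.

For $T\subseteq[H]$ and labels $\sigma=(z_h,a_h)_{h\in T}$, the bucket $(x,T,\sigma)$ uses $e_{z_h,a_h}$ at each visit $h\in T$. At every other visit it draws a rule from $q_h$. Let $V(x,T,\sigma)$ be its mean metric vector, and write $q_h(a\mid z)=q_h\{\pi:\pi(z)=a\}$. Lemma 8 gives
$$Q_x(p)=\sum_{|T|\le k}\ \sum_\sigma V(x,T,\sigma)\prod_{h\in T}\big(p(a_h\mid z_h)-q_h(a_h\mid z_h)\big).\tag{3}$$

The buckets do not depend on $p$. Enumerating the pools contributes $O(Zb)$ to the exponent of their number, and enumerating the exceptions contributes $O(HM/b)$ at constant accuracy. Our choice of $b$ balances these two terms.

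### 4.3 Overall Algorithm

**Algorithm 1: Pooled Arms with Signed Taylor Extrapolation (PASTE)**

*Input:* $K,H,Z,M,d$, accuracy $\varepsilon$, failure probability $\delta$.

1. Create a bucket for every $(x,T,\sigma)$ with $|T|\le k$. Let $B$ be the number of buckets.
2. Serve $n_0=\lceil2(3ZH)^{2k}\varepsilon^{-2}\ln(2dB/\delta)\rceil$ users in each bucket, and record the averages $\hat V(x,T,\sigma)$.
3. For a query $p$, compute $\hat Q_x(p)$ for every pool $x$, using (3) with $\hat V$ in place of $V$.
4. Return $\hat\mu(p)$, a coordinatewise weighted median of the $\hat Q_x(p)$, where $x$ has weight $\prod_{i,e}p(x_{i,e})$.

We cannot tell which pools extrapolate well. The median works because those pools carry most of the weight.

## 5 Theoretical Analysis

Throughout, $c$ and $C$ denote positive absolute constants.

**Assumption 1.** Users follow the model of Section 3.1. The population has at most $M$ bits of memory, for a known $M\ge1$.

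### 5.1 Sample Complexity Analysis

**Theorem 1 (Accuracy of Algorithm 1).** *Under Assumption 1, for all $\varepsilon,\delta\in(0,1)$, a non-adaptive experiment with at most*
$$(2ZKH)^{C(\kappa+\log(1/\varepsilon))}\ln(2d/\delta)$$
*users produces an estimator satisfying*
$$\Pr\Big(\sup_p\|\hat\mu(p)-\mu(p)\|_\infty\le\varepsilon\Big)\ge1-\delta .$$

One experiment therefore serves every utility. If $f$ is $1$-Lipschitz for $\|\cdot\|_\infty$, any $\varepsilon$-maximizer of $f(\hat\mu(p))$ is $3\varepsilon$-optimal for (1). Hard guardrails can be imposed on $\hat\mu$ with margin $\varepsilon$. The resulting solution is truly feasible and competes with every $p$ that has true margin $2\varepsilon$. The guarantee is statistical, and we do not claim that this maximization is computationally efficient.

### 5.2 Lower Bound Analysis

Take $d=1$ and $f(y)=y$. Let $N^\star$ be the least number of users with which some learner, on every instance satisfying Assumption 1, returns a $1/4$-optimal probabilistic parameter with probability at least $2/3$. The learner may choose any history-dependent policy for each user and may adapt to all earlier data.

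**Theorem 2 (Lower bound).** *If $H\ge3$ and $M\ge2\log_2(H+1)$, then*
$$N^\star\ge0.4\,\max\{2,K/H\}^{\min\{\kappa,\,ZK\}/24}-1 .$$
*The hard instances are deterministic POMDPs with at most $2^M$ hidden states at each visit. If $M\ge4\log_2(H+1)$, they can be taken time-homogeneous with at most $2^M$ states in total.*

**Corollary 3 (Square-root law).** *If $H\ge C$, $M\ge2\log_2(H+1)$ and $K\ge\max\{H^2,Z\}$, then*
$$K^{c\kappa}\le N^\star\le K^{C\kappa},\qquad \kappa=\min\{H,\sqrt{ZHM}\}.$$
*For such $H$ and $K$, consider time-homogeneous POMDPs with $S\ge(H+1)^4$ states, $Z$ observations, $K$ actions and total reward in $[0,1]$. Learning a $1/4$-optimal stationary memoryless policy takes $K^{\Theta(\min\{H,\sqrt{ZH\log S}\})}$ episodes.*

In this regime the exponent is $o(H)$ exactly when $ZM=o(H)$. The condition $M\ge 2\log_2(H+1)$ is not what makes the problem hard. Appendix D also shows that, for $Z=1$, large $H$ and $K\ge H^2$, one bit of memory already forces $K^{\Omega(\sqrt{H/\log H})}$ users.

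### 5.3 Analysis When Only Fixed Distributions Can Be Tested

A platform may be unable to vary the schedule with the visit number, or to log the individual draws. The exponent is still $o(H)$ whenever $M=o(H)$.

**Theorem 4 (Stationary experiments).** *Under Assumption 1 with $Z=1$ and $M\le H$, the guarantee of Theorem 1 can be obtained from at most*
$$(2KH)^{C(H^{2/3}M^{1/3}+\log(1/\varepsilon))}\ln(2d/\delta)$$
*users by a non-adaptive experiment in which every bucket is served by one probabilistic parameter and only bucket averages are recorded.*

## 6 Conclusion

With many arms and at least logarithmic memory, learning the best probabilistic strategic parameter costs $K^{\Theta(\sqrt{HM})}$ users for $M\le H$. This is far more than the linear model suggests. When $M=o(H)$, it is also far less than a search over sequences of arms. These are worst-case results, and the constants in Algorithm 1 are not intended for deployment.

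Two questions remain open. One is the exact exponent for stationary experiments. The other concerns populations with arbitrarily many user types, each with little memory, which Assumption 1 need not cover.

## A Extension to Continuous Parameter Space

Let $Z=1$ and let the strategic parameter range over $[0,1]^D$. Suppose Assumption 1 holds, with the same $M$, on every finite set of parameters. Suppose also that replacing $\beta$ by $\beta'$ at one visit changes each coordinate of $R$ by at most $L\|\beta-\beta'\|_\infty$, where $L\ge1$.

Divide the cube into $K=\lceil LH/\varepsilon\rceil^D$ equal cells. Rounding every draw to the centre of its cell changes the metrics of any distribution by at most $\varepsilon/2$. Theorem 1, applied to the centres with accuracy $\varepsilon/2$, therefore evaluates all distributions on the cube within $\varepsilon$ using
$$(2LH/\varepsilon)^{CD(\sqrt{HM}+\log(1/\varepsilon))}\ln(2d/\delta)$$
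users.

## B Technical Lemmas

Fix one metric, so that $R$ is scalar, and put $r=2^M$. For a polynomial $P(t)=\sum_lc_lt^l$, define
$$\|P\|=\sum_l3^l|c_l|.$$
This norm is submultiplicative, and $|P(t)|\le\|P\|$ for all complex $t$ with $|t|\le3$.

**Lemma 5 (Bounded factorization).** *For any division of the visits into $m$ consecutive blocks,*
$$R(w_1\cdots w_m)=A_1(w_1)\cdots A_m(w_m).$$
*Here $w_j$ is the sequence of rules in block $j$, and $A_j(w_j)$ is an $r_{j-1}\times r_j$ matrix with entries in $[-1,1]$. The dimensions satisfy $r_0=r_m=1$ and $r_j\le r$.*

*Proof.* Assume $R\not\equiv0$, since otherwise the claim is trivial. For $0<j<m$, let $r_j$ be the rank at the cut after block $j$. Fix coordinates on the row space at that cut. Choose prefixes $u_{j,1},\dots,u_{j,r_j}$ whose rows maximize the absolute value of the determinant. By Cramer's rule, every prefix $u$ satisfies
$$R(uv)=\sum_y\alpha_{j,y}(u)R(u_{j,y}v)\quad\text{for all suffixes }v,\qquad|\alpha_{j,y}(u)|\le1 .$$

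Let $u_{0,1}$ be the empty prefix. Set $A_j(w)_{xy}=\alpha_{j,y}(u_{j-1,x}w)$ for $j<m$, and $A_m(w)_{x1}=R(u_{m-1,x}w)$. For $j<m$ we then have
$$R(u_{j-1,x}wv)=\sum_yA_j(w)_{xy}R(u_{j,y}v).$$
Applying this identity for $j=1,\dots,m-1$ proves the claim. ∎

**Lemma 6 (One block).** *Let $\varphi:\Pi^n\to[-1,1]$. Let $q_1,\dots,q_n$ be independent, each the empirical measure of $12$ independent draws from $p$. Then, for every $n$,*
$$\mathbb E\,\big\|\varphi\big(p+t(q_1-p),\dots,p+t(q_n-p)\big)\big\|\le2 .$$

*Proof.* For $T\subseteq[n]$, let $\varphi_T((\pi_i)_{i\in T})$ be $\varphi$ evaluated at $\delta_{\pi_i}-p$ in the positions $i\in T$ and at $p$ elsewhere. Each $\varphi_T$ has mean zero under $p$ in each of its arguments, and $\varphi=\sum_T\varphi_T$. These components are orthogonal under $p^{\otimes n}$, so
$$\sum_T\mathbb E\varphi_T^2=\mathbb E\varphi^2\le1.$$

Let $\xi_{i,1},\dots,\xi_{i,12}$ be the draws that form $q_i$. The coefficient of $t^l$ is
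$$c_l=12^{-l}\sum_{|T|=l}\ \sum_{e\in[12]^T}\varphi_T\big((\xi_{i,e_i})_{i\in T}\big).$$
Distinct summands are orthogonal. Indeed, some draw occurs in exactly one of the two, and integrating over that draw gives zero. Therefore $\mathbb Ec_l^2=12^{-l}\sum_{|T|=l}\mathbb E\varphi_T^2$, and so $\sum_l12^l\,\mathbb Ec_l^2\le1$. By Cauchy–Schwarz,
$$\mathbb E\sum_l3^l|c_l|\le\Big(\sum_{l\ge0}(9/12)^l\Big)^{1/2}=2 .\qquad∎$$

**Lemma 7 (Extrapolation).** *Fix $p$ and a division into $m$ consecutive blocks. Let $q_1,\dots,q_H$ be random probability measures on $\Pi$. Suppose that for every block $I$ and every $\varphi:\Pi^I\to[-1,1]$,*
$$\mathbb E\,\big\|\varphi\big((p+t(q_h-p))_{h\in I}\big)\big\|\le\Lambda .$$
*Then, with probability at least $3/4$, the polynomial (2) satisfies*
$$\Big|\mu(p)-\sum_{l\le k}g_l\Big|\le(4\Lambda r^2)^m\,2^{-k}\quad\text{for all }k\ge0 .$$
*No independence between blocks is needed.*

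*Proof.* Let $A_j(t)$ be the matrix of Lemma 5 evaluated at the measures $p+t(q_h-p)$ of block $j$. By multilinearity,
$$G(t):=R\big((p+t(q_h-p))_{h\le H}\big)=A_1(t)\cdots A_m(t).$$
Put $\Gamma_j=\sum_{x,y}\|A_j(t)_{xy}\|$. Then $\|G\|\le\prod_j\Gamma_j$ and $\mathbb E\Gamma_j\le\Lambda r^2$.

By Markov's inequality, $\frac1m\sum_j\Gamma_j\le4\Lambda r^2$ with probability at least $3/4$. On that event, the inequality of arithmetic and geometric means gives $\|G\|\le(4\Lambda r^2)^m$.

Since $g(u)=G(1-u)$, we have $|g(u)|\le\|G\|$ for $|u|\le2$. Cauchy's estimate gives $|g_l|\le2^{-l}\|G\|$. Sum over $l>k$ and use $g(1)=\mu(p)$. ∎

**Lemma 8 (Elementary rules).** *Identity (3) holds, and the absolute values of its coefficients sum to at most $(3ZH)^k$.*

*Proof.* Fix the rules at all visits except $h$. The quantity $\mathbb E[Y\mathbf 1\{z_h=z\}]$ depends on the rule $\pi$ used at visit $h$ only through $\pi(z)$. Hence $R(\dots,\pi,\dots)=\sum_z\psi(z,\pi(z))$ for some function $\psi$.

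Put $\Delta(a\mid z)=p(a\mid z)-q_h(a\mid z)$. Since $\sum_a\Delta(a\mid z)=0$ for every $z$,
$$\begin{aligned}
\sum_{z,a}\Delta(a\mid z)R(\dots,e_{z,a},\dots)&=\sum_{z,a}\Delta(a\mid z)\Big(\psi(z,a)+\sum_{z'\ne z}\psi(z',1)\Big)\\
&=\sum_{z,a}\Delta(a\mid z)\psi(z,a)=R(\dots,p-q_h,\dots).
\end{aligned}$$
By multilinearity this remains true when the other arguments are signed measures.

The coefficient $g_l$ is the sum, over $|T|=l$, of $R$ evaluated at $p-q_h$ for $h\in T$ and at $q_h$ elsewhere. Applying the last identity at each $h\in T$ gives (3). Finally $\sum_{z,a}|\Delta(a\mid z)|\le2Z$, so the total weight is at most $\sum_{l\le k}\binom Hl(2Z)^l\le(3ZH)^k$. ∎

## C Proof of Theorem 1

First suppose $ZM\le H$, and put $W=(3ZH)^k$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $dB$ recorded averages are within $\varepsilon/(2W)$ of their means. On this event, Lemma 8 gives
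$$\|\hat Q_x(p)-Q_x(p)\|_\infty\le\varepsilon/2\qquad\text{for all }x\text{ and all }p .$$
The rest of the accuracy argument is deterministic given this event.

Fix any $p$ and any metric. The weights in step 4 are the law of a pool with independent entries drawn from $p$. Within a block the $q_h$ use different rows of the pool, so they are independent. By Lemma 6, Lemma 7 applies with $\Lambda=2$. Hence pools of total weight at least $3/4$ satisfy
$$|Q_x(p)-\mu(p)|\le(8r^2)^m2^{-k}=2^{m(2M+3)-k}\le\varepsilon/2 .$$
For these pools $|\hat Q_x(p)-\mu(p)|\le\varepsilon$, so every weighted median is within $\varepsilon$ of $\mu(p)$.

It remains to count users. Since $ZM\le H$, we have $\kappa=\sqrt{ZHM}\ge\max\{Z,M\}$. Therefore
$$Zb\le\kappa+Z\le2\kappa,\qquad mM\le\kappa+M\le2\kappa,\qquad k\le10\kappa+\log_2(1/\varepsilon)+2 .$$
The number of buckets satisfies
$$B\le K^{12Zb}\sum_{l\le k}(ZKH)^l\le K^{24\kappa}(2ZKH)^k .$$
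So $Bn_0$ obeys the stated bound.

If $ZM>H$, then $\kappa=H$. Use a single pool, in which every rule always plays arm $1$, give it weight one, and take $k=H$. Nothing is truncated, so $Q_x(p)=\mu(p)$. There are at most $(2ZKH)^H$ buckets, and the same concentration bound finishes the proof. ∎

## D Proofs of Theorem 2 and Corollary 3

**Parameters.** Put $\kappa'=\min\{\kappa,ZK\}$ and
$$Z'=\min\{Z,\lfloor H/3\rfloor\},\qquad \ell=\Big\lfloor\min\Big\{\frac M2,\frac H{3Z'},\frac K2\Big\}\Big\rfloor,\qquad \gamma=\Big\lfloor\min\Big\{\sqrt{\frac H{3Z'\ell}},\frac K{2\ell}\Big\}\Big\rfloor .$$
All three are positive integers. Let $s=\gamma\ell$ and $n=Z's$. Then $s\le K/2$ and $3Z'\gamma s\le H$.

We use $\lfloor y\rfloor\ge y/2$ for $y\ge1$. It gives $Z'\ge\min\{Z,H/6\}$, and then $Z'\ell\ge\frac1{12}\min\{ZM,H,ZK\}$. Since $\sqrt{HZK}\ge\min\{H,ZK\}$, it follows that
$$n\ge\frac12\min\Big\{\sqrt{HZ'\ell/3},\ Z'K/2\Big\}\ge\kappa'/12 .$$

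**The user.** For each $z\le Z'$, independently choose a uniformly random list $\mathcal A_z$ of $s$ distinct arms. Split it into $\gamma$ groups of $\ell$ arms.

The first $3Z'\gamma s$ visits form $Z'$ consecutive periods, and the context during period $z$ is $z$. Each period has $\gamma$ stages of $3s$ visits. Any remaining visits show context $1$ and have no effect.

An arm in group $i$ of $\mathcal A_z$ is *collected* if it is played during stage $i$ of period $z$. Set $Y=1$ if both of the following hold, and $Y=0$ otherwise:

1. For every $z$, all arms played in period $z$ belong to $\mathcal A_z$.
2. At least $n/2$ of the $n$ list entries are collected.

This user stores the count from finished stages and the collected subset of the current group. One more state records that condition 1 has failed. This makes at most $2^\ell(n+1)+1\le2^\ell(H+1)\le2^M$ states at each visit. Each row of a cut matrix depends only on the state, so Assumption 1 holds.

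Adding a clock makes the dynamics time-homogeneous with at most $2^\ell(H+1)^2$ states. This is at most $2^M$ when $M\ge4\log_2(H+1)$.

**A good probabilistic parameter exists.** Let $p^\star(\cdot\mid z)$ be uniform on $\mathcal A_z$. Condition 1 always holds. Each entry is missed with probability $(1-1/s)^{3s}\le e^{-3}$. By Markov's inequality, $\mu(p^\star)\ge1-2e^{-3}>0.9$.

**A fixed sequence rarely succeeds.** Fix $w\in[K]^H$, and let $u_z$ be the number of distinct arms it uses in period $z$. Success requires $\sum_zu_z\ge n/2$, and requires all these arms to lie in the corresponding lists. The second event has probability at most $\prod_z(s/K)^{u_z}$. So, over the random lists, $w$ succeeds with probability at most
$$\eta=(s/K)^{n/2}\le\max\{2,K/H\}^{-\kappa'/24}.$$

**Adaptivity does not help.** Run a learner on $N$ users, and serve one more user with the policy it returns. Condition on all random choices made by the learner and its policies. The contexts are deterministic. Hence there are sequences $w_1,\dots,w_{N+1}$, independent of the lists, that would be played if every observed $Y$ were $0$.

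If some user has $Y=1$, the first such user was served one of these sequences. Thus $\Pr(Y_{N+1}=1)\le(N+1)\eta$. A learner that meets the definition of $N^\star$ has $\Pr(Y_{N+1}=1)\ge\frac23(0.9-0.25)>0.4$. This proves Theorem 2. ∎

**Proof of Corollary 3.** If $K\ge H^2$, then $\kappa'=\kappa\ge\sqrt H$ and $K/H\ge\sqrt K$. So $N^\star\ge0.4K^{\kappa/48}-1\ge K^{\kappa/96}$ for large $H$. For the upper bound, apply Theorem 1 with $\varepsilon=1/12$ and $\delta=1/3$, and note that $2ZKH\le K^3$. For the POMDP statement, use $M=\log_2S$ in the lower bound and $M=\log_2(S+1)$ in the upper bound. ∎

**One bit of memory.** Let $Z=1$, let $H$ be large and $K\ge H^2$, and put $s=\lfloor\sqrt{H/(2\ln(10H))}\rfloor$. Use $s$ groups of one arm each, with stages of length $\lceil s\ln(10H)\rceil$. Keep condition 1 and require every arm to be collected.

The user needs only a flag for the current stage and a failed state. The failed state gives a zero row, so the rank is at most $2$. A union bound gives $\mu(p^\star)\ge1-s/(10H)\ge0.9$. The argument above then gives $N^\star\ge0.4(K/s)^s-1$ for $M=1$.

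## E Proof of Theorem 4

Put
$$\lambda=H^{2/3}M^{1/3},\qquad s=\lceil\lambda\rceil,\qquad b=\lceil H^{1/3}M^{2/3}\rceil,\qquad m=\lceil H/b\rceil .$$
Then $b\le s$, $b^2/s\le4M$ and $mM\le2\lambda$. A pool is now a list of $s$ arms. Its empirical measure $q$ is used at every visit, so $q_h=q$ in (2).

**One block.** Draw the pool $\xi_1,\dots,\xi_s$ independently from $p$. Let $1\le l\le b$ and $\psi:[K]^l\to[-1,1]$. Using $q-p=\frac1s\sum_e(\delta_{\xi_e}-p)$, expand $\psi(q-p,\dots,q-p)^2$ as an average over $[s]^{2l}$.

Each term is at most $4^l$ in absolute value, and it has mean zero if some index occurs exactly once. The other terms use at most $l$ distinct indices, so there are at most $\binom sl l^{2l}\le(esl)^l$ of them. Hence
$$\mathbb E\,\psi(q-p,\dots,q-p)^2\le(4el/s)^l .$$

For a function $\varphi$ on one block with values in $[-1,1]$, the coefficient $c_l$ of $\varphi(p+t(q-p),\dots,p+t(q-p))$ is a sum of at most $(eb/l)^l$ expressions of this form. With $y=144e^3b^2/s\le576e^3M$, we get
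$$3^l\,\mathbb E|c_l|\le\Big(\frac{36e^3b^2}{sl}\Big)^{l/2}=2^{-l}(y/l)^{l/2}\le2^{-l}e^{y/2}.$$

So Lemma 7 applies with $\Lambda=2e^{y/2}$, and $(4\Lambda r^2)^m\le2^{C\lambda}$. Take $k=\lceil C\lambda+\log_2(2/\varepsilon)\rceil$. For each $p$ and each metric, pools of weight at least $3/4$ then satisfy $|\mu(p)-\sum_{l\le k}g_l|\le\varepsilon/2$.

**Reduction to sparse directions.** Let $D_l$ be the symmetric $l$-linear form on $\mathbb R^K$ for which $D_l(v,\dots,v)$ is the coefficient of $u^l$ in $R(q+uv,\dots,q+uv)$. For $l\ge1$,
$$g_l=\mathbb E_{a_1,\dots,a_l\sim p}\,D_l(\delta_{a_1}-q,\dots,\delta_{a_l}-q).$$
For nonempty $T\subseteq[l]$, let $\nu_T$ be the empirical measure of $(a_i)_{i\in T}$. The polarization identity gives
$$D_l(\delta_{a_1}-q,\dots,\delta_{a_l}-q)=\frac1{l!}\sum_{\emptyset\ne T\subseteq[l]}(-1)^{l-|T|}\,|T|^l\,D_l(\nu_T-q,\dots,\nu_T-q).$$

Define $P_{q,\nu}(u)=\mu((1-u)q+u\nu)$, where $\nu$ ranges over the empirical measures of at most $k$ arms. For $l\le k$, the two displays express $g_l$ as a known linear combination of the $u^l$ coefficients of these polynomials. The total absolute weight is at most $2^ll^l/l!\le(2e)^l$. The same holds for $g_0=P_{q,\nu}(0)$.

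**The experiment.** For every pool, every such $\nu$, and every $u\in\{0,\frac1{2H^2},\frac2{2H^2},\dots,1\}$, run one bucket with the probabilistic parameter $(1-u)q+u\nu$. There are at most $2K^{s+k}(2H^2+1)$ buckets.

Suppose all bucket averages are accurate to within $\eta$. For each $(q,\nu)$ and each metric, fit a polynomial of degree at most $H$ that minimizes the largest deviation from the averages on the grid. Its difference $E$ from $P_{q,\nu}$ is at most $2\eta$ on the grid.

A. A. Markov's inequality states that $\sup_{[0,1]}|E'|\le2H^2\sup_{[0,1]}|E|$ for every polynomial $E$ of degree at most $H$. Every point of $[0,1]$ is within $1/(4H^2)$ of the grid, so $\sup_{[0,1]}|E|\le4\eta$. Iterating the inequality bounds the $u^l$ coefficient of $E$ by $4\eta(2H^2)^l$.

Thus, simultaneously for all $p$ and all pools, we estimate $\sum_{l\le k}g_l$ with error at most
$$\sum_{l\le k}4\eta(4eH^2)^l\le8\eta(4eH^2)^k .$$
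Choose $\eta=\varepsilon/(16(4eH^2)^k)$, which makes this error at most $\varepsilon/2$. Take the weighted median over pools as in Appendix C. Hoeffding's inequality and a union bound over buckets and metrics give the stated number of users. ∎
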